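# On the Convergence of the Cyclic Jacobi Method in Real Semisimple Lie Algebras

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nazareth proved that the cyclic Jacobi method diagonalizes a real symmetric matrix under each ordering in a recursively defined class. We construct a class of cyclic orderings for the symmetric part of every real semisimple Lie algebra. Under these orderings, with rotation angles bounded away from π/2, the method converges from every starting matrix at a uniform linear rate. For symmetric matrices the class properly contains Nazareth's.

## 1. INTRODUCTION

Forsythe and Henrici [1] proved convergence of the Jacobi method for the orderings by rows and by columns, and Nazareth [2] extended this to a recursively defined class. Convergence passes to equivalent orderings (Hansen [3], Shroff and Schreiber [4]). Hari and Begović Kovač [5] obtained uniform contraction for their generalized serial orderings, also for block methods, and treated all cyclic orderings of order four [6].

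The symmetric eigenproblem is one member of a family indexed by the real semisimple Lie algebras. Other members are the Hermitian, skew-symmetric and symmetric Hamiltonian eigenproblems and the singular value and Takagi decompositions. Several have Jacobi methods of their own [1, 7]. Wildberger [8] proved global convergence in compact Lie algebras for the classical method, which searches for a largest pivot. For cyclic methods, Kleinsteuber, Helmke and Hüper [9] and Kleinsteuber [10] proved local quadratic convergence. We know of no global convergence theorem for the cyclic method in this generality.

Here we extend Nazareth's theorem to the whole family, exceptional algebras included. The orderings covered include all convex orderings of the roots and, for symmetric matrices, all of Nazareth's. Already for symmetric matrices of order six, one of them is equivalent to no ordering of [2] or [5]. The angles need only be bounded away from π/2. When the root system is reduced, the rate is explicit and comes from an exact determinant formula. We make no claim about arbitrary cyclic orderings.

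Section 2 describes the method, Sec. 3 constructs the orderings, and Sec. 4 proves convergence. The Lie theory we use is in Knapp [11, Chaps. VI, VII].

## 2. THE CYCLIC JACOBI METHOD

Let $\mathfrak g$ be a Lie algebra of real square matrices that is closed under transposition. Every real semisimple Lie algebra can be realized in this way. Put $\langle X,Y\rangle=\operatorname{tr}XY^T$ and $\operatorname{Ad}(U)X=UXU^{-1}$. Let $\mathfrak p$ be the space of symmetric matrices in $\mathfrak g$, and let $\mathfrak a$ be a maximal commutative subspace of $\mathfrak p$. The problem is to carry a given $A\in\mathfrak p$ into $\mathfrak a$ by orthogonal similarities that preserve $\mathfrak g$.

For a linear form $\alpha$ on $\mathfrak a$ let
$$\mathfrak g_\alpha=\{Y\in\mathfrak g:[x,Y]=\alpha(x)Y\text{ for all }x\in\mathfrak a\},\qquad m_\alpha=\dim\mathfrak g_\alpha .$$
The *roots* are the $\alpha\neq0$ with $m_\alpha>0$. They form a root system $\Sigma$, called *reduced* if no root is twice another. The algebra $\mathfrak g$ is the orthogonal sum of $\mathfrak g_0$ and the root spaces, and
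$$\mathfrak g_\alpha^T=\mathfrak g_{-\alpha},\qquad[\mathfrak g_\alpha,\mathfrak g_\beta]\subset\mathfrak g_{\alpha+\beta}.$$

A *pivot* is a hyperplane $h=\ker\alpha$ with $\alpha\in\Sigma$. Let $\Pi$ be the set of pivots and $N=|\Pi|$. Let $\mathfrak p_h$ be the symmetric part of the sum of the root spaces with kernel $h$, and let $\pi_h$ be the orthogonal projection onto it. Then
$$\mathfrak p=\mathfrak p_0\oplus E,\qquad \mathfrak p_0=\mathfrak p\cap\mathfrak g_0,\qquad E=\bigoplus_{h\in\Pi}\mathfrak p_h,$$
and $\mathfrak p_0=\mathfrak a$ by maximality. Write $\operatorname{off}(A)$ for the norm of the component of $A$ in $E$.

A *rotation* for $h$ is an orthogonal matrix $U$ that satisfies $\operatorname{Ad}(U)\mathfrak g=\mathfrak g$ and commutes with every element of $h$. Its *angle* $\phi\in[0,\pi/2]$ is given by
$$\cos2\phi=\langle\operatorname{Ad}(U)H,H\rangle,$$
where $H\in\mathfrak a$ is a unit vector orthogonal to $h$. The Jacobi method is
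$$A_0=A,\qquad A_k=U_kA_{k-1}U_k^T,\qquad \pi_{h_k}A_k=0,\tag{1}$$
where $U_k$ is a rotation for the pivot $h_k$. It is *cyclic* if the steps fall into consecutive cycles of length $N$, each using every pivot once.

If $\mathfrak g$ consists of all $n\times n$ matrices and $\mathfrak a$ of the diagonal ones, the roots are $x_i-x_j$ and the pivots correspond to pairs $(i,j)$. Plane rotations then give the usual method, with $\phi$ the modulus of the usual angle.

A rotation for $h$ preserves each joint eigenspace of the maps $[x,\cdot\,]$, $x\in h$. This gives two facts.

**Fact 1.** $\operatorname{Ad}(U)$ preserves $\mathfrak p_0\oplus\mathfrak p_h$ and its orthogonal complement $E\ominus\mathfrak p_h$ in $\mathfrak p$.

**Fact 2.** $\operatorname{off}(A_k)^2=\operatorname{off}(A_{k-1})^2-\|\pi_{h_k}A_{k-1}\|^2$.

**Terminology.** Choose a side of $h$. Let $\mathfrak g_h^+$ be the sum of the $\mathfrak g_\alpha$ with $\ker\alpha=h$ and $\alpha$ positive on that side, and let $\mathfrak g_h^-$ be its transpose. A rotation is *regular* if, for either choice of side,
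$$U=e^{Y_-}Ze^{Y_+},\qquad Y_\pm\in\mathfrak g_h^\pm,\qquad Z\text{ commutes with }\mathfrak a.\tag{2}$$
Then $\operatorname{Ad}(Z)$ preserves every root space. Transposing (2) shows that $U^T$ is regular too.

**Lemma 1.** *(i) For every $A\in\mathfrak p$ and $h\in\Pi$, some rotation of angle at most $\pi/4$ annihilates $\pi_hA$.*

*(ii) Every rotation of angle $\phi<\pi/2$ is regular. If $\Sigma$ is reduced and $\mathfrak g_h^+=\mathfrak g_\alpha$, one can take*
$$Z=\exp\big((\log\cos\phi)\,\alpha^\vee\big)M,$$
*where $M$ is orthogonal and $\alpha^\vee$ is the multiple of $H$ with $\alpha(\alpha^\vee)=2$.*

*(iii) A rotation of angle $\phi<\pi/2$ that annihilates $\pi_hA$ moves the $\mathfrak a$-component of $A$ by the distance $\|\pi_hA\|\tan\phi$.*

*Proof.* Fix a side of $h$ and take $H$ on it. Every rotation for $h$ preserves $S=\mathbb RH\oplus\mathfrak p_h$. We first show that each unit vector $v\ne-H$ of $S$ equals $\operatorname{Ad}(R)H$ for some rotation $R$ of the form (2).

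Suppose that $\Sigma$ is reduced. For $Y\in\mathfrak g_\alpha$, the matrix $[Y,Y^T]$ lies in $\mathfrak a$, and its inner product with $x\in\mathfrak a$ is $\alpha(x)\|Y\|^2$. So any nonzero $Y$ can be scaled to make $[Y,Y^T]=\alpha^\vee$. Then $Y,Y^T,\alpha^\vee$ define a representation of $SL_2(\mathbb R)$. For $R=\exp(\phi(Y-Y^T))$, computation with $2\times2$ matrices gives
$$\operatorname{Ad}(R)\alpha^\vee=\cos2\phi\;\alpha^\vee-\sin2\phi\,(Y+Y^T),$$
$$R=e^{-(\tan\phi)Y^T}\,e^{(\log\cos\phi)\alpha^\vee}\,e^{(\tan\phi)Y}.$$
Suitable choices of $Y$ and $\phi<\pi/2$ produce every $v\neq-H$.

In general, $\mathfrak g_h^+$ and $\mathfrak g_h^-$ generate a semisimple algebra of real rank one with symmetric part $S$. Let $G$ be its connected matrix group and $K$ the subgroup of orthogonal matrices in $G$. The elements of $K$ are rotations for $h$. We use two standard facts about rank one [11]. First, $K$ is transitive on the unit sphere of $S$. Second, by the Bruhat decomposition, every element of $G$ has either the form (2) or the form $wZe^{Y_+}$, where $w\in K$ sends $H$ to $-H$. If an element of the second form is orthogonal, then $Ze^{Y_+}$ is orthogonal and block triangular with respect to the eigenspaces of $H$, so it commutes with $H$. Such an element sends $H$ to $-H$. This proves the assertion about $v$.

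Let $\xi$ be the component of $A$ in $S$. For (i) we may assume $\xi\ne0$. Take $v=\pm\xi/\|\xi\|$ with $\langle v,H\rangle\ge0$, and use $R^T$.

For (ii), take $v=\operatorname{Ad}(U)H$. Then $U=RM$, where $M$ is orthogonal, preserves $\mathfrak g$ and commutes with $\mathfrak a$. Now use $e^{Y_+}M=Me^{M^{-1}Y_+M}$.

For (iii), let $\operatorname{Ad}(U)\xi=\delta H$. Then $\langle\xi,H\rangle=\delta\cos2\phi$ and $\|\pi_hA\|=|\delta|\sin2\phi$. The distance moved is $|\delta|(1-\cos2\phi)=\|\pi_hA\|\tan\phi$. ∎

## 3. THE CLASS OF CYCLIC ORDERINGS

Nazareth splits the indices into two groups, orders the pairs within each group recursively, and puts the mixed pairs in between. We keep this outline, with flats in place of groups and walks in place of the list of mixed pairs.

A *flat* is the set $F$ of all pivots containing some subspace $\mathfrak s\subset\mathfrak a$. It may be empty. The centralizer $\mathfrak g^F$ of $\mathfrak s$ in $\mathfrak g$ is closed under transposition and contains $\mathfrak a$. Its set of pivots is $F$.

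A *chamber* is a connected component of the complement of the pivots in $\mathfrak a$. Let $\Sigma(C)$ be the set of roots positive on the chamber $C$. Two chambers are *adjacent across* $h$ if $h$ is the only pivot separating them.

Let $C_0,\dots,C_r$ be chambers, where $r\ge0$ and $C_{t-1},C_t$ are adjacent across $h_t$. Given a flat $F$, put $V_t=F\cup\{h_1,\dots,h_t\}$ and call its members *visited*. The sequence is a *walk from $F$* if, for every $t\geq 1$ and all $\alpha,\beta\in\Sigma(C_{t-1})$ with $\alpha+\beta\in\Sigma$,
$$\ker\alpha=h_t\ \text{ and }\ \ker\beta\notin V_t\quad\Longrightarrow\quad\ker(\alpha+\beta)\notin V_t.\tag{3}$$
The *list* of the walk consists of those $h_t$ that are not in $V_{t-1}$, in order. Crossing a visited pivot adds nothing to the list.

### 3.1. Procedure Q

The input is the set $\Pi$ of pivots of an algebra, and the output is an ordering of $\Pi$.

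**Step A.** If $\Pi$ is empty, return the empty list.

**Step B.** Choose two flats $F_1,F_2$, both different from $\Pi$.

**Step C.** Choose a walk from $F_1$ with list $L_1$ and a walk from $F_2$ with list $L_2$. The walks must end in the same chamber, and $F_1,L_1,F_2,L_2$ must together contain each pivot exactly once.

**Step D.** Apply the procedure to $F_1$ and to $F_2$, obtaining $O_1$ and $O_2$.

**Step E.** Return $O_1L_1$ followed by the reverse of $O_2L_2$.

The class $\mathcal Q$ consists of the outputs of all completed executions. Exchanging the subscripts 1 and 2 shows that it is closed under reversal.

### 3.2. Examples

**Example 1 (every algebra).** Let $F\ne\Pi$ be the flat of $\mathfrak s$, and let $x\in\mathfrak s$ lie on no pivot outside $F$. Take successively adjacent chambers $C_0,\dots,C_r$, with $x$ in the closure of $C_0$, that cross exactly the pivots outside $F$, once each.

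This is a walk from $F$. Indeed, the kernels of $\alpha$ and $\beta$ in (3) lie outside $F$ and were not crossed before step $t$. Hence both roots are positive on $C_0$ and at $x$, and so is their sum. Thus $\ker(\alpha+\beta)$ is not in $F$ and does not separate $C_0$ from $C_{t-1}$. It is not $h_t$ either, because $\beta$ is not a multiple of $\alpha$.

Let $F_2$ be empty and let the second walk have no steps. It follows that any output for $F$, followed by $h_1,\dots,h_r$, belongs to $\mathcal Q$. Such walks always exist: follow the line $\lambda x+y$, for generic $y$, as $\lambda$ decreases. This lists the pivots outside $F$ by increasing $\alpha(y)/\alpha(x)$.

With $F$ empty we obtain all orderings given by shortest chains of chambers from $C_0$ to $-C_0$. These are the *convex orderings*, which correspond to the reduced words for the longest element of the Weyl group [12].

**Example 2 (symmetric Hamiltonian matrices).** For the real symplectic algebra, $\mathfrak p$ consists of the matrices
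$$\begin{pmatrix}B&D\\D&-B\end{pmatrix},\qquad B=B^T,\quad D=D^T.$$
Their diagonalization is the Takagi factorization of $B+iD$. The entries $b_{ij}$, $d_{ij}$, $d_{jj}$ belong to the roots $x_i-x_j$, $x_i+x_j$, $2x_j$. Apply Example 1 repeatedly, adding one index at a time. This shows that $\mathcal Q$ contains the ordering which takes, for $j=1,\dots,n$,
$$b_{1j},\dots,b_{j-1,j},\ d_{jj},\ d_{j-1,j},\dots,d_{1j}.$$
By varying $y$, the indices $1,\dots,j-1$ in this list may be permuted independently for each $j$.

**Example 3 (Nazareth's class).** Nazareth's orderings have the form $O'LO''$. Here the indices are split into nonempty groups $G_1,G_2$, and $O',O''$ are orderings of the same kind for these groups. The list $L$ takes the members of one group in turn and pairs each with all members of the other group, in any order.

We show by induction that they belong to $\mathcal Q$. Since $\mathcal Q$ is closed under reversal, we may suppose that the members of $G_2$ are the ones taken in turn. Let $F_i$ be the flat of pairs within $G_i$.

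A chamber is an arrangement of the indices in a row, and a crossing exchanges two neighbours. Condition (3) says this: if the pair formed by a third index $z$ and the nearer of the two is unvisited, so is the pair formed by $z$ and the farther.

Start with $G_1$ on the left and $G_2$ on the right, in its order of use. For each $c\in G_2$ in turn, rearrange $G_1$ by exchanges of neighbours, and then move $c$ leftwards across $G_1$. The rearrangement lets $c$ meet its partners in the prescribed order.

In an exchange within $G_1$, the two pairs containing $z$ are both visited or both unvisited. Now consider an exchange of $i\in G_1$ with $c$. If $z$ is on the left, $(z,i)$ is visited. If $z\in G_1$ is on the right, $(z,c)$ is visited. If $z\in G_2$ is on the right, $(z,i)$ is unvisited. So (3) holds, and we have a walk from $F_1$ with list $L$. Let the second walk have no steps, and take $O_1=O'$ and $O_2$ the reverse of $O''$.

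**Example 4 (beyond the earlier classes).** For symmetric matrices with indices $0,\dots,5$, consider
$$14,\,23,\,45;\quad24,\,01,\,25;\quad02,\,34,\,05;\quad03,\,12,\,35;\quad13,\,04,\,15.\tag{4}$$
These are exchanges of neighbours that reverse the row $0,4,1,5,3,2$, so (4) is in $\mathcal Q$ by Example 1. Call two orderings equivalent if they are related by relabelling, cyclic shifts, and exchanges of consecutive disjoint pairs. Each generalized serial ordering of [5] is equivalent to one of Nazareth's. We show that (4) is not.

Repeat an ordering indefinitely in both directions. Say that one occurrence of a pair *follows* another if it is reached from it by a forward chain in which successive pairs share an index. Equivalence preserves this partial order. For an occurrence $e$, let $W(e)$ consist of $e$ and, for each other pair, its earliest occurrence following $e$.

In Nazareth's orderings, induction shows that each pair except the first shares an index with an earlier pair, and each pair except the last with a later one. Hence, if $e$ begins a cycle, $W(e)$ is that cycle and has only one maximal element.

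In (4), adding 3 modulo 5 to the indices $0,\dots,4$ carries each group of three pairs to the next. So we need only consider $e=14,23,45$. In these cases the maximal elements of $W(e)$ include, respectively, 15 and 23, 45 and 01, and 23 and 01. Thus (4) is equivalent to none of Nazareth's orderings.

## 4. PROOF OF CONVERGENCE

### 4.1. Summary

Following Henrici and Zimmermann [13], we freeze the rotations of a cycle. The annihilated components then depend linearly on the initial off-diagonal part, and it suffices to bound the determinant of this linear map away from zero.

To do so we replace a symmetric matrix by its triangular half, where the meaning of "triangular" changes with the chamber along a walk. Carrying a triangular matrix through a cycle is familiar from Jacobi methods for singular values [14]. Using the factorization (2) along a reduced word is standard in the study of Schubert cells, where it gives product formulas for invariant measures [15]. Our formula (8) is of the same kind.

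### 4.2. Notation

For a rotation $U$ for $h$, let $J(U)$ be the orthogonal map of $E$ that equals $\operatorname{Ad}(U)$ on $E\ominus\mathfrak p_h$ and the identity on $\mathfrak p_h$. Then $J(U^T)=J(U)^{-1}$.

A *run* is a list of distinct pivots $h_1,\dots,h_r$ with a rotation $U_t$ for each. Its *trajectories* are the sequences $X_t=J(U_t)X_{t-1}$ in $E$. Its *pivot map* is
$$P:X_r\longmapsto(\pi_{h_1}X_1,\dots,\pi_{h_r}X_r).$$
Note that $\pi_{h_t}X_t=\pi_{h_t}X_{t-1}$. Determinants are taken in orthonormal bases. If the run uses all pivots, $|\det P|$ is unchanged when any other $X_t$ is used as the argument.

For a chamber $C$ put
$$\mathfrak n_C=\bigoplus_{\alpha\in\Sigma(C)}\mathfrak g_\alpha,\qquad \mathcal N_C=\exp\mathfrak n_C.$$
The algebra $\mathfrak n_C$ is strictly triangular in an ordered eigenbasis of any $x\in C$, so $\mathcal N_C$ is a unipotent group. Let $\tau_C:E\to\mathfrak n_C$ be $\sqrt2$ times the orthogonal projection. It is a bijective isometry. For $V\subset\Pi$, let $\rho_V$ be the orthogonal projection onto the sum of the root spaces with kernel in $V$.

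A run with pivot set $V$ has *weight* $\gamma>0$ at $C$ if
$$P=\Gamma\,\rho_V\operatorname{Ad}(u)\,\tau_C\tag{5}$$
for some $u\in\mathcal N_C$ and some linear map $\Gamma:\rho_V\mathfrak n_C\to\bigoplus_{h\in V}\mathfrak p_h$ with $|\det\Gamma|=\gamma$.

The first lemma explains why the determinant matters.

**Lemma 2.** *If a cycle of (1) takes $A$ to $A'$, and $P$ is the pivot map of its rotations, then*
$$\operatorname{off}(A')^2\le(1-|\det P|^2)\operatorname{off}(A)^2.$$

*Proof.* For arbitrary $B_0\in E$ define
$$b_t=\pi_{h_t}B_{t-1},\qquad B_t=J(U_t)(B_{t-1}-b_t),\qquad \widehat PB_0=(b_1,\dots,b_N).$$
Then $\|B_N\|^2=\|B_0\|^2-\|\widehat PB_0\|^2$. So all singular values of $\widehat P$ are at most 1, and the smallest is at least $|\det\widehat P|$.

The trajectory with $X_0=B_0$ satisfies
$$X_t-B_t=J(U_t)(X_{t-1}-B_{t-1})+b_t.$$
Hence $\pi_{h_t}X_{t-1}$ equals $b_t$ plus a linear function of $b_1,\dots,b_{t-1}$, and $|\det\widehat P|=|\det P|$. Finally, if $B_0$ is the $E$-component of $A$, then $B_N$ is that of $A'$, by Fact 1. ∎

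The next lemma starts a walk. It uses nothing about the ordering of the flat except its determinant.

**Lemma 3.** *Suppose that the pivots of a run form a flat $F$, and that its pivot map $P_F$ in the algebra $\mathfrak g^F$ has $|\det P_F|=\gamma>0$. Then the run has weight $\gamma$ at every chamber.*

*Proof.* The rotations commute with $\mathfrak s$, so they are also rotations for $\mathfrak g^F$. Each $J(U_t)$ therefore preserves $\bigoplus_{h\in F}\mathfrak p_h$ and its orthogonal complement. Thus $P$ is the projection onto this subspace followed by $P_F$, and (5) holds with $u=I$. ∎

We now show that the form (5) survives each step of a walk. This is where (3) is used.

**Lemma 4.** *Let a run with pivot set $V$ have weight $\gamma$ at $C$. Let $C'$ be adjacent to $C$ across $h$, and suppose that this crossing satisfies (3) with visited set $V'=V\cup\{h\}$. Let $\mathfrak d$ be the sum of the $\mathfrak g_\beta$ with $\beta\in\Sigma(C)$ and $\ker\beta\notin V'$.*

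*(i) If $h\in V$, the run has weight $\gamma$ at $C'$.*

*(ii) If $h\notin V$, extend the run by a regular rotation $U$ for $h$, factored as in (2) for the side containing $C$. The extended run has weight $\gamma\,|\det(\operatorname{Ad}(Z)|_{\mathfrak d})|$ at $C'$.*

*Proof.*

1. A segment from $C$ to $C'$ meets $h$ at a point $x$ lying on no other pivot. Let $\mathfrak q$ be the sum of the $\mathfrak g_\beta$ with $\beta(x)>0$. Then
$$\mathfrak n_C=\mathfrak g_h^+\oplus\mathfrak q,\qquad\mathfrak n_{C'}=\mathfrak g_h^-\oplus\mathfrak q,$$
and $\mathfrak q$ is an ideal in both. Rotations for $h$, and the factors in (2), commute with $x$ and so preserve $\mathfrak q$. We have $\mathfrak d\subset\mathfrak q$, and (3) gives
$$[\mathfrak g_h^+,\mathfrak d]\subset\mathfrak d.\tag{6}$$
Put $\rho=\rho_{V'\setminus\{h\}}$. Its restriction to $\mathfrak q$ has kernel $\mathfrak d$, so we identify $\rho\mathfrak q$ with $\mathfrak q/\mathfrak d$.

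2. For $X\in E$ write $\tau_CX=Y_h+Y$, with $Y_h\in\mathfrak g_h^+$ and $Y\in\mathfrak q$. Then $\tau_{C'}X=Y_h^T+Y$, and $Y_h$ corresponds isometrically to $\pi_hX$. Whenever $\operatorname{Ad}(g)\mathfrak q=\mathfrak q$, put
$$\Phi_gX=(\pi_hX,\ \rho\operatorname{Ad}(g)Y).$$
Write $\sim$ between two maps that differ by a left factor of determinant $\pm1$.

   Let $u\in\mathcal N_C$. The $\mathfrak g_h^+$-component of $\operatorname{Ad}(u)(Y_h+Y)$ is the image of $Y_h$ under a unipotent map. Also $\rho\operatorname{Ad}(u)(Y_h+Y)$ equals $\rho\operatorname{Ad}(u)Y$ plus a linear function of $Y_h$. The same holds for $C'$. Therefore
$$\rho_{V'}\operatorname{Ad}(u)\tau_C\sim\Phi_u\quad(u\in\mathcal N_C),\qquad \rho_{V'}\operatorname{Ad}(u')\tau_{C'}\sim\Phi_{u'}\quad(u'\in\mathcal N_{C'}).\tag{7}$$

3. Factor the matrix $u$ of (5) as $u=lv$, with $l\in\exp\mathfrak g_h^+$ and $v\in\exp\mathfrak q$. By (6), $\operatorname{Ad}(l)$ induces a unipotent map of $\mathfrak q/\mathfrak d$, so $\Phi_u\sim\Phi_v$. Since $v\in\mathcal N_{C'}$, (7) proves (i).

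4. In case (ii), $\rho_V=\rho$. In terms of the old final state $X$, the extended pivot map is $(PX,\pi_hX)$. Removing the term linear in $Y_h$, as in step 2, shows that this equals $\Phi_uX$ up to a left factor of determinant $\pm\gamma$.

   The new final state $J(U)X$ has the same component in $\mathfrak p_h$ and has $\operatorname{Ad}(U)Y$ in place of $Y$. In terms of the new state, $\Phi_u$ therefore becomes $\Phi_{uU^{-1}}$. Now
$$uU^{-1}=\big(l\,e^{-Y_+}Z^{-1}\big)\,u',\qquad u'=e^{-Y_-}\,UvU^{-1}\in\mathcal N_{C'}.$$
The factor in parentheses preserves $\mathfrak q$ and, by (6), $\mathfrak d$. On $\mathfrak q/\mathfrak d$ it has the same determinant as $\operatorname{Ad}(Z)^{-1}$.

   On $\mathfrak q$ the map $\operatorname{Ad}(U)$ is orthogonal and the maps $\operatorname{Ad}(e^{Y_\pm})$ are unipotent, so $|\det(\operatorname{Ad}(Z)|_{\mathfrak q})|=1$. Hence $\Phi_{uU^{-1}}$ equals $\Phi_{u'}$ up to a left factor whose determinant has modulus $|\det(\operatorname{Ad}(Z)|_{\mathfrak d})|$. Together with (7), this proves (ii). ∎

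It remains to join the two halves of a cycle.

**Lemma 5.** *Let two runs with complementary pivot sets $V_1,V_2$ have weights $\gamma_1,\gamma_2$ at the same chamber $C$. Follow the first run by the reverse of the second, with the rotations of the second transposed. The resulting run has $|\det P|=\gamma_1\gamma_2$.*

*Proof.* Use the state $X$ at the junction as the argument. The remainder of the trajectory, read backwards, is a trajectory of the second run ending at $X$. So the pivot map is $X\mapsto(P_1X,P_2X)$, where $P_1,P_2$ are the pivot maps of the two runs. By (5), it suffices to show that
$$\rho_{V_1}\operatorname{Ad}(u_1)+\rho_{V_2}\operatorname{Ad}(u_2)$$
has determinant 1 on $\mathfrak n_C$ for $u_1,u_2\in\mathcal N_C$. Order the roots by their values at a point of $C$. Each $\operatorname{Ad}(u_i)-I$ maps a root space into root spaces of strictly larger value, and $\rho_{V_1}+\rho_{V_2}=I$ on $\mathfrak n_C$. The map is therefore triangular with unit diagonal. ∎

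When $\Sigma$ is reduced, the determinant can be written down. Given an ordering, let $h_t=\ker\alpha$. The roots other than $\pm\alpha$ fall into *strings* $\sigma=(\beta+\mathbb Z\alpha)\cap\Sigma$. Put
$$e_t=\frac12\sum_\sigma\Big|\sum_{\substack{\beta\in\sigma\\ \ker\beta\text{ after }h_t}}m_\beta\,\beta(\alpha^\vee)\Big|,\qquad \nu=\sum_{t=1}^Ne_t.$$
Strings have no gaps, and reflection in $h_t$ reverses each string and preserves multiplicities. The sum over a whole string is therefore zero, so "after" may be replaced by "before". Since $|\beta(\alpha^\vee)|\le3$, we also get $\nu\le\frac32N\dim E$.

**Lemma 6.** *For an ordering in $\mathcal Q$ and regular rotations, $\det P\ne0$. If $\Sigma$ is reduced and all angles satisfy $\phi_t<\pi/2$, then*
$$|\det P|=\prod_{t=1}^N(\cos\phi_t)^{e_t}.\tag{8}$$

*Proof.* We use induction on $N$, the determinant being 1 when $N=0$. Consider the runs $O_1L_1$ and $O_2L_2$ of Procedure Q, the second with transposed rotations. By the induction hypothesis and Lemma 3, $O_i$ has a positive weight at the first chamber of its walk. Lemma 4 carries a positive weight along each walk, and Lemma 5 gives $\det P\ne0$.

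Now let $\Sigma$ be reduced. By Lemmas 1(ii) and 4, a pivot $h_t$ in $L_1$ or $L_2$ contributes $\cos\phi_t$ to the power
$$\sum_{\mathfrak g_\beta\subset\mathfrak d}m_\beta\,\beta(\alpha^\vee).$$
Of two opposite strings, exactly one has its root spaces in $\mathfrak q$. The roots of $\mathfrak d$ in that string are those whose pivots come after $h_t$ if $h_t\in L_1$, and before $h_t$ if $h_t\in L_2$. By (3) they form an upper segment of the string, so their contribution is nonnegative. The exponent is thus $e_t$.

If $h_t\in F_i$, the induction hypothesis gives the exponent computed in $\mathfrak g^{F_i}$. Each string consists either entirely of roots of this algebra or entirely of other roots. The pivots of a string of the second kind all come after $h_t$, or all before it, so that string contributes zero. The exponent is again $e_t$. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $\mathfrak g$ be a real matrix Lie algebra closed under transposition, let $\mathfrak a$ be a maximal commutative subspace of its symmetric part $\mathfrak p$, and let $\pi/4\le\theta<\pi/2$. Apply (1) to any $A\in\mathfrak p$, with angles at most $\theta$. In each cycle use an ordering from $\mathcal Q$, which may change from cycle to cycle. Then there is a $\mu<1$, depending only on $\mathfrak g$, $\mathfrak a$ and $\theta$, such that*
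$$\operatorname{off}(A_{(r+1)N})^2\le\mu\,\operatorname{off}(A_{rN})^2\qquad(r=0,1,\dots),\tag{9}$$
*and $A_k$ converges to an element of $\mathfrak a$ orthogonally similar to $A$. If $\Sigma$ is reduced, each cycle satisfies (9) with the factor $1-(\cos\theta)^{2\nu}$, where $\nu\le\frac32N\dim E$ is the exponent of its ordering.*

*Proof.* Suitable rotations exist by Lemma 1(i). The rotations for a given pivot with angle at most $\theta$ form a compact set, and they are regular by Lemma 1(ii). For each of the finitely many orderings in $\mathcal Q$, $|\det P|$ is a continuous function of the rotations, and it is positive by Lemma 6. It therefore has a positive lower bound, and Lemma 2 gives (9). In the reduced case, (8) gives the lower bound $(\cos\theta)^\nu$.

By (9) and Fact 2, $\operatorname{off}(A_k)$ tends to zero geometrically. By Lemma 1(iii), step $k$ moves the $\mathfrak a$-component by at most $\operatorname{off}(A_{k-1})\tan\theta$. These distances have a finite sum, so $A_k$ converges to an element of $\mathfrak a$. The limit is orthogonally similar to $A$ because the orthogonal group is compact. ∎

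For real symmetric matrices, the exponent of the pair $(i,j)$ is the number of indices $z$ for which exactly one of $(i,z)$ and $(j,z)$ comes later. Each triple of indices is counted once, so $\nu=\binom n3$. With $\theta=\pi/4$ and Example 3, Theorem 1 thus contains the theorem of [2], with $\mu=1-2^{-\binom n3}$. We do not claim that this constant is sharp; a better one is known for the ordering by rows [13].

Finally, maximality of $\mathfrak a$ entered only through Lemma 1 and formula (8). For any commutative subspace $\mathfrak a\subset\mathfrak p$, the roots, pivots, regular rotations and the class $\mathcal Q$ are defined as before. Lemmas 2–5 and the first assertion of Lemma 6 keep their proofs. The compactness argument above then gives a block version.

**Theorem 2.** *Let $\mathfrak a$ be any commutative subspace of $\mathfrak p$, and fix for each pivot a compact set of regular rotations. There is a $\mu<1$ such that (9) holds for every process (1) whose rotations lie in these sets and whose orderings lie in $\mathcal Q$.*

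For symmetric matrices, let $\mathfrak a$ consist of the diagonal matrices that are scalar on each block of a partition. By block triangular factorization, a block rotation is regular when its diagonal blocks are nonsingular. The hypothesis of Theorem 2 then follows from the condition of uniformly bounded cosines used in [5].
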